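# A risk transfer from normal to non-normal errors in bounded nonparametric regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that we observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\cdots,n,$$

where the design points $t_i$ are fixed points of an arbitrary set, the errors are independent with mean zero, and $g$ lies in a given class. We judge an estimator by its summed squared error at the design points, so only the vector $\theta=(g(t_1),\cdots,g(t_n))^T$ matters. Let $K$ be the set of these vectors, and put

$$r(\hat\theta,\theta,P)=E|\hat\theta-\theta|^2,$$

where $P$ is the joint law of the errors. We write $\Phi_v$ for $P$ when each error is $N(0,v)$, and $f$ when each has density $f$. Let $\mathscr P(\sigma^2)$ consist of all laws of independent errors with mean zero and variance at most $\sigma^2$. These errors need not be identically distributed. We compare the three minimax risks

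$$R_0(K,v)=\inf_{\hat\theta}\sup_{\theta\in K}r(\hat\theta,\theta,\Phi_v),\qquad R_f(K)=\inf_{\hat\theta}\sup_{\theta\in K}r(\hat\theta,\theta,f),$$

$$R(K,\sigma^2)=\inf_{\hat\theta}\ \sup_{\theta\in K}\ \sup_{P\in\mathscr P(\sigma^2)}r(\hat\theta,\theta,P),$$

the infima being over all estimators.

For the class $\int|g''|^2\le C$, Speckman [20] found the minimax linear estimator, and Fujioka [6] expressed it and its risk explicitly for every design. Fujioka pointed out that this does not require normal errors. Indeed, the risk of a linear estimator involves only two moments. For this class and regular designs, Pinsker [19] and Nussbaum [17] showed that linear estimators are asymptotically minimax, so that $R/R_0\to1$. For many other classes linear estimators are inefficient (Donoho and Johnstone [4]), and the best estimator under normal errors is usually unknown. We ask whether normality can still be dropped, with no loss in the constant.

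Earlier answers depend on the structure of the class. For Sobolev ellipsoids, Golubev and Nussbaum [7] obtained the exact constant under an unknown error law, and Efromovich [5] obtained it in terms of Fisher information. Neumann and Spokoiny [14] and Averkamp and Houdré [2] studied wavelet estimators on Besov bodies under moment conditions. Grama and Nussbaum [8] proved asymptotic equivalence with the normal model. Their result covers all bounded losses, but needs a known regular error density and smoothness above $1/2$. For general convex or star-shaped classes, the results known to us determine the risk up to a constant factor. See Neykov [15] for normal errors, and Li and Neykov [12] and Peng, Prasadan and Neykov [18] for heavy tails with random designs and with repeated observations, respectively.

In this paper we assume that $K\subset[-B,B]^n$. Let $N(K,\eta)$ be the least number of balls of radius $\eta$ in the maximum norm which cover $K$. Section 2 shows that every risk function attainable under normal errors of slightly larger variance is attainable under all of $\mathscr P(\sigma^2)$ at once. The cost is a factor close to one and an additive multiple of $\log N(K,\eta)$. The radius $\eta$ does not decrease with $n$, and the result holds for every bounded class, design and sample size. Section 3 compares a given regular error density with the normal law of the same Fisher information, in both directions.

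Asymptotic consequences are given in Section 4. Let the sets $K_n$ be uniformly bounded and star-shaped, with $\log N(K_n,\eta)=o(R_0(K_n,1))$ for each fixed $\eta$. Then

$$R(K_n,\sigma^2)\sim R_0(K_n,\sigma^2),\qquad R_f(K_n)\sim R_0(K_n,1/\mathcal I),$$

where $f$ is a regular density with finite variance and Fisher information $\mathcal I$. If also $\log n=o(R_0(K_n,1))$, the second risk is attained without knowing $f$. These results cover Hölder balls of every positive exponent on regular grids, and bounded monotone functions. They do not require an evaluation of $R_0$. The estimators are obtained by an existence argument, and we give no algorithm for them.

## 2. Estimating $g$ under a bound on the variance

Truncating an estimator to $[-B,B]^n$ does not increase its risk, so we take all estimators to have values in this cube.

**THEOREM 1.** *Let $K\subset[-B,B]^n$, $\sigma>0$ and $0<\gamma\le1/4$. For every estimator $\tilde\theta$ there is an estimator $\hat\theta$ such that, for all $\theta\in K$ and all $P\in\mathscr P(\sigma^2)$,*

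$$r(\hat\theta,\theta,P)\le(1+4\gamma)\,r(\tilde\theta,\theta,\Phi_{(1+\gamma)\sigma^2})+\frac4\gamma(\sigma^2+B^2)\log N(K,\gamma\sigma).\tag{2.1}$$

We shall compare Bayes risks. Let $\Xi$ be a random variable with finitely many values, and let $\theta$ be a function of $\Xi$. In the applications $\Xi$ also determines the law of the errors.

An *observation* is a vector $X=(X_1,\cdots,X_n)$ whose components, given $\Xi$, are independent with means $\theta_i$ and finite variances. It has *variance at most $v$* if all these conditional variances are at most $v$. It is *normal of precision $t$* if $X_i$ is $N(\theta_i,1/t)$ given $\Xi$. Different observations are taken to be independent given $\Xi$. For a random vector $S$ put

$$V_i(S)=E\operatorname{Var}(\theta_i\mid S),\qquad V(S)=\sum_{i=1}^nV_i(S).$$

Thus $V(X)$ is the Bayes risk based on $X$.

Let $H$, $I$ and $D$ denote entropy, mutual information and Kullback–Leibler divergence. In a statement about the $i$-th components of some observations, $S$ and $S'$ denote any random vectors such that $S$ is a function of $S'$, and $S'$ is independent of those components given $\Xi$. The chain rule gives

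$$I(\Xi;X_i\mid S)-I(\Xi;X_i\mid S')=I(S';X_i\mid S).\tag{2.2}$$

All these quantities are at most $H(\Xi)<\infty$.

**LEMMA 1.** (i) *Let $P$ and $Q$ be laws on the line whose means differ by $d$. If every mixture of them has variance at most $s^2$, then $2D(P\|Q)\ge d^2/s^2$.*

(ii) *If $\theta_i$ stays in an interval of length $2\eta$ and $X$ has variance at most $v$, then*

$$2I(S';X_i\mid S)\ge\frac{V_i(S)-V_i(S')}{v+\eta^2}.\tag{2.3}$$

PROOF. We use the integral representation in Nishiyama and Sason [16]. Let $p,q$ be densities with respect to $P+Q$, and put $p_\lambda=\lambda p+(1-\lambda)q$. By Taylor's formula for $x\log x$,

$$D(P\|Q)=\int_0^1(1-\lambda)\int\frac{(p-q)^2}{p_\lambda}\,d(P+Q)\,d\lambda.$$

If $m_\lambda$ is the mean of $p_\lambda$, then $|d|=|\int(x-m_\lambda)(p-q)|$. By the Cauchy–Schwarz inequality the inner integral is at least $d^2/s^2$. This proves (i).

The information in (2.3) is the expected divergence of the law of $X_i$ given $S'$ from its law given $S$. These two laws, and all their mixtures, are mixtures of the laws of $X_i$ given $\Xi$. Their variances are therefore at most $v+\eta^2$. Their means differ by $E(\theta_i\mid S')-E(\theta_i\mid S)$, whose mean square is $V_i(S)-V_i(S')$. Now apply (i). □

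If $G$ is normal of precision $t$, and $\theta_i$ is as in (ii), then

$$\frac{t}{1+t\eta^2}V_i(S)\le2I(\Xi;G_i\mid S)\le tV_i(S).\tag{2.4}$$

The left inequality is (2.3) with $S'=(S,\Xi)$. For the right one, bound the information by the expected divergence of $N(\theta_i,1/t)$ from $N(E(\theta_i\mid S),1/t)$.

For $T\subset\{1,\cdots,n\}$ let $X^{T,i}$ consist of the $X_j$ with $j\notin T$ or $j<i$. Let $E_T$ denote the average over an independent random set $T$, which contains each index independently with probability $\delta\in(0,1)$. Define

$$L_\delta(X)=\delta^{-1}E_T\sum_{i\in T}V_i(X^{T,i}).$$

The next lemma is the main step. It needs no upper bound on the information carried by $X$, and this is what permits unknown and irregular error laws.

**LEMMA 2.** *Let each $\theta_i$ stay in an interval of length $2\eta$. Let $X$ and $X'$ be observations, and let $U$ be normal of precision $\tau$. Suppose that there are $\alpha,t>0$ and $e\ge0$ such that, for all $i$, $S$ and $S'$,*

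(a) $\ 2I(S';X_i\mid S)\ge\alpha V_i(S)-\dfrac{t}{1+t\eta^2}V_i(S')-e$,

(b) $\ 2I(\Xi;X_i'\mid S)\le(1-\delta)\alpha V_i(S)$,

(c) $\ 2I(\Xi;X_i',U_i\mid S)\ge tV_i(S)$.

*Then*

$$L_\delta(X)\le\frac{\tau V(X')+ne}{\delta\alpha}.$$

PROOF. Let $G$ be normal of precision $t$. We bound

$$\Psi=E_T\,I(\Xi;G_T\mid X_{T^c})$$

from below and from above.

Fix $T$, and for $1\le i\le n+1$ put $\phi_i=I(\Xi;(G_j)_{j\in T,\,j\ge i}\mid X^{T,i})$. Then $\phi_1=I(\Xi;G_T\mid X_{T^c})$, $\phi_{n+1}=0$, and $\phi_i=\phi_{i+1}$ for $i\notin T$. For $i\in T$ take $S=X^{T,i}$ and $S'=(S,(G_j)_{j\in T,\,j>i})$. We have

$$\phi_i=H(\Xi\mid S)-H(\Xi\mid S',G_i),\qquad\phi_{i+1}=H(\Xi\mid S,X_i)-H(\Xi\mid S',X_i).$$

By (2.2), (a) and the left inequality of (2.4),

$$2(\phi_i-\phi_{i+1})=2I(S';X_i\mid S)+2I(\Xi;G_i\mid S')\ge\alpha V_i(X^{T,i})-e.$$

Summing over $i\in T$ and averaging over $T$, we get

$$2\Psi\ge\delta\alpha L_\delta(X)-\delta ne.\tag{2.5}$$

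For the upper bound, let $d_i$ be the indicator of $i\in T$, and put

$$M_i=(d_i,(1-d_i)X_i),\qquad Q_i=d_iG_i,$$

$$\Psi_k=I(\Xi;\,Q_1,\cdots,Q_k,U_{k+1},\cdots,U_n\mid M_1,\cdots,M_k,X'_{k+1},\cdots,X'_n).$$

Then $\Psi_n=\Psi$. By the chain rule and (2.4),

$$2\Psi_0=2\sum_iI(\Xi;U_i\mid X',U_1,\cdots,U_{i-1})\le\tau V(X').$$

To compare $\Psi_k$ with $\Psi_{k-1}$, take

$$S=((M_j)_{j<k},(X'_j)_{j>k}),\qquad S'=(S,(Q_j)_{j<k},(U_j)_{j>k}),$$

and write $A=H(\Xi\mid S)-H(\Xi\mid S')$. Conditioning on $d_k$ and using (2.2), we find

$$\Psi_k=A-(1-\delta)I(S';X_k\mid S)+\delta I(\Xi;G_k\mid S'),$$

while

$$\Psi_{k-1}=A-I(\Xi;X'_k\mid S)+I(\Xi;X'_k,U_k\mid S').$$

By (a) and the right inequality of (2.4),

$$2\Psi_k\le2A-(1-\delta)\alpha V_k(S)+tV_k(S')+(1-\delta)e.$$

By (b) and (c),

$$2\Psi_{k-1}\ge2A-(1-\delta)\alpha V_k(S)+tV_k(S').$$

Hence $2(\Psi_k-\Psi_{k-1})\le(1-\delta)e$, and so $2\Psi\le\tau V(X')+(1-\delta)ne$. Together with (2.5) this proves the lemma. □

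We shall mostly use the following case. Suppose that $0<\alpha\le\alpha'<1/(2\eta^2)$ and that, for all $i$, $S$ and $S'$,

$$2I(S';X_i\mid S)\ge\alpha V_i(S)-\alpha'V_i(S')-e.\tag{2.6}$$

Let $X'$ be normal of precision $(1-\delta)\alpha$, and define $t,\tau>0$ by

$$\frac1t=\frac1{\alpha'}-\eta^2,\qquad\frac1{(1-\delta)\alpha+\tau}=\frac1{\alpha'}-2\eta^2.$$

Then (a) is (2.6), and (b) follows from (2.4). So does (c), since a weighted mean of $X'$ and $U$ is normal of precision $(1-\delta)\alpha+\tau$. Therefore

$$L_\delta(X)\le\Gamma\,V(X')+\frac{ne}{\delta\alpha},\qquad\Gamma=1+\frac1\delta\left\{\frac{\alpha'}{\alpha(1-2\alpha'\eta^2)}-1\right\}.\tag{2.7}$$

We next remove the restriction to short intervals. If $\Lambda$ is a function of $\Xi$, let $L_\delta(X\mid\Lambda)$ denote $L_\delta(X)$ computed under the conditional law given $\Lambda$.

**LEMMA 3.** *If $\theta\in[-B,B]^n$ and $X$ has variance at most $v$, then*

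$$V(X)\le E\,L_\delta(X\mid\Lambda)+\frac2\delta(v+B^2)H(\Lambda).$$

PROOF. Fix $T$. For $i\in T$, inequality (2.3) with $\eta=B$ gives

$$V_i(X)\le V_i(X^{T,i})\le V_i(X^{T,i},\Lambda)+2(v+B^2)I(\Lambda;X_i\mid X^{T,i}).$$

The sum of these informations over $i\in T$ is $I(\Lambda;X_T\mid X_{T^c})\le H(\Lambda)$. Sum the inequalities, average over $T$, and divide by $\delta$. □

The last lemma is a form of the classical minimax theorem.

**LEMMA 4.** *For each $\xi$ in an index set, let $Q_\xi$ be a law on $\boldsymbol R^n$ with a Lebesgue density, let $\theta_\xi\in[-B,B]^n$, and let $\rho_\xi$ be a real number. Suppose that, for every prior with finite support, the Bayes risk for estimating $\theta_\xi$ is at most the prior mean of $\rho_\xi$. Then some estimator has risk at most $\rho_\xi$ at every $\xi$.*

PROOF. The estimators with values in $[-B,B]^n$ form a weakly compact convex subset of $L_2(\Phi_1;\boldsymbol R^n)$. On this set each risk is convex and, by bounded convergence, continuous in norm. Hence it is weakly lower semicontinuous.

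For finitely many indices, the vectors which dominate some risk vector thus form a closed convex set. If this set did not contain $(\rho_\xi)$, a separating hyperplane would give a prior contradicting the assumption. So the weakly closed sets $\{\text{risk at }\xi\le\rho_\xi\}$ have the finite intersection property, and they have a common point. □

PROOF OF THEOREM 1. Add independent $N(0,\zeta)$ variables to the data, and call the result $X$. It has a density, and its variance is at most $v=\sigma^2+\zeta$. Put $\eta=\gamma\sigma$ and $\alpha=\alpha'=1/(v+\eta^2)$, and define $\delta$ by

$$(1-\delta)\alpha=\frac1{(1+\gamma)\sigma^2}.$$

At $\zeta=0$ we have

$$\delta=\frac{\gamma(1-\gamma)}{1+\gamma},\qquad\frac2\delta\le\frac{10}{3\gamma},\qquad\Gamma=1+\frac{2\gamma}{(1-\gamma)^2}\le1+\frac{32}9\gamma.$$

We may therefore fix $\zeta>0$ so that $\delta>0$, $\Gamma\le1+4\gamma$ and $2(v+B^2)/\delta\le4(\sigma^2+B^2)/\gamma$.

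Let $\Xi=(\theta,P)$ have any prior with finite support in $K\times\mathscr P(\sigma^2)$. Fix a cover of $K$ by $N(K,\eta)$ balls, and let $\Lambda$ be the index of the first ball containing $\theta$. Given $\Lambda$, each $\theta_i$ stays in an interval of length $2\eta$. Thus (2.3) gives (2.6) with $e=0$, and (2.7) gives

$$L_\delta(X\mid\Lambda)\le(1+4\gamma)\,E\{r(\tilde\theta,\theta,\Phi_{(1+\gamma)\sigma^2})\mid\Lambda\}.$$

Since $H(\Lambda)\le\log N(K,\eta)$, Lemma 3 shows that $V(X)$ is at most the prior mean of the right side of (2.1). Lemma 4 gives an estimator based on $X$ which satisfies (2.1). By Jensen's inequality, averaging it over the added variables does not increase its risk. □

REMARK 1. Theorem 1 transfers the whole risk function. It therefore applies to adaptive estimators and oracle inequalities as well as to minimax bounds.

The last term of (2.1) can also be made to depend on $g$. Let the design lie in $[0,1]$, let $h_1,h_2,\cdots$ be dense in $C[0,1]$, and let $j(g)$ be the first $j$ with $\sup|g-h_j|\le\gamma\sigma$. In the proof take $\Xi=(g,P)$ and $\Lambda=j(g)$, and use $H(\Lambda)\le E\log\{\Lambda(\Lambda+1)\}$. Then one estimator satisfies (2.1) for all continuous $g$ with $|g|\le B$, with $N$ replaced by $j(g)(j(g)+1)$. This number depends neither on $n$ nor on the design.

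REMARK 2. The factor $B^2$ in (2.1) cannot be replaced by a lower power. Let $n\ge2$, and let $K$ consist of the vectors with at most one nonzero coordinate, which lies in $[0,\sqrt n]$. Under normal errors the least squares estimator has squared error at most $8\max_i\varepsilon_i^2$. So $R_0$ and $\log N$ are both $O(\log n)$.

Now take $\varepsilon_i=\sqrt n(b_i-1/n)$, where the $b_i$ are independent Bernoulli variables of mean $1/n$. Place the value $\sqrt n$ at a uniformly chosen coordinate of $\theta$. With probability $(1-1/n)^n\ge1/4$, exactly one $b_i$ equals one and it occurs at another coordinate. The two coordinates are then equally likely to carry the signal, and the posterior variance is $n/2$. Hence $R(K,1)\ge n/8=B^2/8$.

REMARK 3. Exchanging coordinates one at a time is Lindeberg's method. In terms of information, it is also the usual way to pass the "less noisy" order of Körner and Marton [10] to product channels. Deshpande, Abbe and Montanari [3] and Krzakala, Xu and Zdeborová [11] replaced known non-normal channels by normal ones in Bayesian matrix models, with an additive error. In Lemma 2 the error of each exchange is absorbed into the precision of $U$. Lemma 3 is related to the argument of Montanari [13] on revealing a small random set of coordinates.

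## 3. Estimating $g$ under a given error density

Let $f$ be a density with mean zero, finite variance and finite Fisher information $\mathcal I=\mathcal I(f)$. We use the formula

$$\mathcal I(f)=\sup_\psi\frac{(\int\psi'f)^2}{\int\psi^2f},\tag{3.1}$$

where $\psi$ runs over the $C^1$ functions of compact support with $\int\psi^2f>0$ (Huber [9], Section 4.4). By smoothing, $C^2$ functions suffice. We call $f$ *regular* if, in addition,

$$2D(f(\cdot-u)\,\|\,f)\le(\mathcal I+o(1))u^2\qquad(u\to0).\tag{3.2}$$

The Laplace and logistic densities are regular, as is Student's density with more than two degrees of freedom.

**THEOREM 2.** *Let $f$ have mean zero, finite variance and finite Fisher information $\mathcal I$, and let $0<\gamma<1$. There are positive constants $\eta$ and $C$, depending only on $f$ and $\gamma$, such that the following hold for all $n$, $B$ and $K\subset[-B,B]^n$, with $\Delta=C(1+B^2)\log N(K,\eta)$.*

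(i) *For every estimator $\tilde\theta$ there is an estimator $\hat\theta$ with*

$$r(\hat\theta,\theta,f)\le(1+\gamma)\,r(\tilde\theta,\theta,\Phi_{(1+\gamma)/\mathcal I})+\Delta\qquad(\theta\in K).$$

(ii) *If $f$ is regular, then for every estimator $\hat\theta$ there is an estimator $\tilde\theta$ with*

$$r(\tilde\theta,\theta,\Phi_{(1-\gamma)/\mathcal I})\le(1+\gamma)\,r(\hat\theta,\theta,f)+\Delta\qquad(\theta\in K).$$

We first verify (2.6). For later use we allow the error density to depend on $\Xi$.

**LEMMA 5.** *Let $\psi$ be a $C^2$ function of compact support, $v>0$ and $0<\kappa<1/9$. The following holds for all sufficiently small $\eta$, depending only on $\psi$, $v$ and $\kappa$. Let each $\theta_i$ stay in an interval of length $2\eta$. Given $\Xi$, let $X_i-\theta_i$ have a density $f_\Xi$ such that*

$$\Big|\int\psi'f_\Xi-1\Big|\le\kappa,\qquad\int\psi^2f_\Xi\le(1+\kappa)^2v,\qquad\Big|\int\psi f_\Xi-b\Big|\le h$$

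*for some constants $b$ and $h$. Then* (2.6) *holds with*

$$\alpha'=\frac1{(1+\kappa)^3v},\qquad\alpha=(1-9\kappa)\alpha',\qquad e=\frac{2\alpha'h^2}{\kappa}.$$

PROOF. Take $\eta$ so small that $\eta\|\psi''\|_\infty\le\kappa$ and $4\eta\|\psi\|_\infty\|\psi'\|_\infty\le\kappa v$. Put $c=E(\theta_i\mid S)$, $u=\theta_i-c$ and $Z=\psi(X_i-c)$. Note that $|u|\le2\eta$.

By Taylor's formula, given $(S',\Xi)$ the variable $Z$ has second moment at most $1/\alpha'$ and mean $b+u+w$, where $|w|\le h+2\kappa|u|$. Apply Lemma 1(i) to the laws of $Z$ given $S'$ and given $S$. We obtain

$$2I(S';X_i\mid S)\ge2I(S';Z\mid S)\ge\alpha'E(x+y)^2,$$

where $x=E(u\mid S')$ and $y=E(w\mid S')-E(w\mid S)$. Here

$$Ex^2=V_i(S)-V_i(S'),\qquad Ey^2\le Ew^2\le2h^2+8\kappa^2V_i(S).$$

The assertion follows from $(x+y)^2\ge(1-\kappa)x^2-y^2/\kappa$. □

Given $0<\gamma<1$, put $\delta=\gamma/4$. Choose first $\kappa$, depending only on $\gamma$, and then $\eta$, so small that $2\alpha'\eta^2<1$, $\Gamma\le1+\gamma$ and $(1-\delta)\alpha\ge1/\{(1+\gamma)v\}$. The Bayes risk under normal errors is nondecreasing in the variance. Hence, under the assumptions of Lemma 5, (2.7) gives

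$$L_\delta(X)\le(1+\gamma)V(X')+C_\gamma nh^2,\tag{3.3}$$

where $X'$ is normal with variance $(1+\gamma)v$, and $C_\gamma$ depends only on $\gamma$.

PROOF OF THEOREM 2. Take a prior with finite support for $\Xi=\theta$. For the radius $\eta$ chosen below, define $\Lambda$ as in the proof of Theorem 1. By (3.1), for each $\kappa$ there is $\psi$ with $\int\psi'f=1$ and $\int\psi^2f\le(1+\kappa)^2/\mathcal I$. Thus Lemma 5 applies, given $\Lambda$, with $v=1/\mathcal I$ and $h=0$. Part (i) follows from (3.3) and Lemmas 3 and 4.

For (ii) we use Lemma 2, given $\Lambda$, with the roles reversed. Put

$$\delta=\frac\gamma2,\qquad\alpha=\frac{(1+\kappa)\mathcal I}{1-\delta},\qquad\frac1t=\frac1\alpha-\eta^2,\qquad\tau=(1+\gamma)\delta\alpha.$$

Let $X$ be normal of precision $t$, and let $X'$ have errors with density $f$.

Condition (a), with $e=0$, is (2.3). The information in (b) is at most the expected divergence of $f(\cdot-\theta_i)$ from $f(\cdot-E(\theta_i\mid S))$. So (3.2) gives (b) when $\eta$ is small.

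To check (c), apply Lemma 5 to $X_i'$ and the pair $(S,U_i)$, $(S,U_i,\Xi)$. It gives

$$2I(\Xi;X'_i\mid S,U_i)\ge\beta V_i(S,U_i),\qquad\beta=\frac{(1-9\kappa)\mathcal I}{(1+\kappa)^3}.$$

Inequality (2.3) for the noiseless observation $\theta$, followed by (2.4), gives

$$V_i(S)-V_i(S,U_i)\le2\eta^2I(\theta_i;U_i\mid S)\le\tau\eta^2V_i(S).$$

By the chain rule and (2.4), therefore,

$$2I(\Xi;X'_i,U_i\mid S)\ge(\tau+\beta)(1-\tau\eta^2)V_i(S).$$

As $\kappa,\eta\to0$, the coefficient on the right tends to $(1+\gamma\delta)\mathcal I/(1-\delta)$, while $t$ tends to $\mathcal I/(1-\delta)$. Choosing first $\kappa$ and then $\eta$ small, we obtain (c) and also $1/t\ge(1-\gamma)/\mathcal I$.

Lemma 2 now gives

$$L_\delta(X\mid\Lambda)\le(1+\gamma)E\{r(\hat\theta,\theta,f)\mid\Lambda\}.$$

The Bayes risk under $\Phi_{(1-\gamma)/\mathcal I}$ is at most $V(X)$, so Lemmas 3 and 4 prove (ii). Finally, take the smaller of the two radii and the larger of the two constants. □

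## 4. Asymptotic results

In this section $B$ is fixed, and $K_n\subset[-B,B]^n$ has more than one point and is star-shaped about some point. Convex sets are examples. Contracting $K_n$ toward that point by the factor $\lambda^{-1/2}$ shows that

$$R_0(K_n,v)\le R_0(K_n,\lambda v)\le\lambda R_0(K_n,v)\qquad(\lambda\ge1).\tag{4.1}$$

We consider the condition

$$\log N(K_n,\eta)=o(R_0(K_n,1))\quad\text{as }n\to\infty,\quad\text{for every fixed }\eta>0.\tag{4.2}$$

**THEOREM 3.** *Let $K_n\subset[-B,B]^n$ be star-shaped, and fix $\sigma>0$. For every $n$,*

$$1\le\frac{R(K_n,\sigma^2)}{R_0(K_n,\sigma^2)}\le\frac52\max\Big\{1,\frac{16B^2}{\sigma^2}\Big\}.\tag{4.3}$$

*If* (4.2) *holds, then*

$$R(K_n,\sigma^2)=(1+o(1))\,R_0(K_n,\sigma^2),\tag{4.4}$$

*and, for every regular density $f$ with mean zero and finite variance,*

$$R_f(K_n)=(1+o(1))\,R_0(K_n,1/\mathcal I(f)).\tag{4.5}$$

PROOF. The first inequality of (4.3) holds because $\Phi_{\sigma^2}\in\mathscr P(\sigma^2)$. For the second, apply Theorem 1 with $\gamma=1/4$ and with $\max\{\sigma,4B\}$ in place of $\sigma$. Then $N=1$, and (4.1) gives the bound.

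Theorem 1 and (4.1) also give, for $0<\gamma\le1/4$,

$$R(K_n,\sigma^2)\le(1+6\gamma)R_0(K_n,\sigma^2)+\frac4\gamma(\sigma^2+B^2)\log N(K_n,\gamma\sigma).\tag{4.6}$$

Divide by $R_0(K_n,\sigma^2)$, let $n\to\infty$, and then let $\gamma\to0$. This proves (4.4). In the same way, the two parts of Theorem 2 give the upper and lower bounds in (4.5). □

The next theorem shows that the risk in (4.5) can be attained when $f$ and its variance are unknown. No symmetry of $f$ is assumed.

**THEOREM 4.** *Let $K_n\subset[-B,B]^n$ be star-shaped. Suppose that* (4.2) *holds and that $\log n=o(R_0(K_n,1))$. Then there is one sequence of estimators $\hat\theta_n$ such that, for every density $f$ with mean zero, finite variance and finite Fisher information,*

$$\sup_{\theta\in K_n}r(\hat\theta_n,\theta,f)\le(1+o(1))\,R_0(K_n,1/\mathcal I(f)).$$

*In particular, this sequence is asymptotically minimax for each regular $f$.*

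PROOF. Take a countable set of $C^2$ functions of compact support which is dense among such functions for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $(\psi_l,v_l)$, $l\ge1$, run over all pairs of a function in this set and a positive rational number. Let $\mathscr F_l$ consist of the densities with

$$\int\psi_l'f\ge1,\qquad\int\psi_l^2f\le v_l\Big(\int\psi_l'f\Big)^2.$$

By (3.1), for each rational $v>1/\mathcal I(f)$ there is $l$ with $v_l=v$ and $f\in\mathscr F_l$.

Fix $m\ge2$, put $\gamma=1/m$, and take $\delta$ and $\kappa$ as in (3.3). Let $\mathscr G_m$ consist of the densities in $\mathscr F_1\cup\cdots\cup\mathscr F_m$ with mean zero and variance at most $m$. For $f\in\mathscr G_m$, let $l(f)$ minimize $v_l$ among the $l\le m$ with $f\in\mathscr F_l$.

Let $\Xi=(\theta,f)$ have a prior with finite support in $K_n\times\mathscr G_m$. Let $\Lambda$ record:

- the first ball containing $\theta$ in a minimal cover of $K_n$ of radius $\eta_m$;
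- the index $l=l(f)$;
- the largest integer power $a$ of $1+\kappa$ with $a\le\int\psi_l'f$;
- the number $b$ obtained by rounding $a^{-1}\int\psi_lf$ down to a multiple of $n^{-1/2}$.

Since $1\le a\le\|\psi_l'\|_\infty$, only finitely many pairs $(l,a)$ can occur. Thus $\Lambda$ has at most $C_m\sqrt n\,N(K_n,\eta_m)$ values. Given $\Lambda$, the assumptions of Lemma 5 hold with $\psi=\psi_l/a$, $v=v_l$ and $h=n^{-1/2}$. We choose $\eta_m$ so small that (3.3) holds for all these pairs. By (3.3) and (4.1),

$$L_\delta(X\mid\Lambda)\le(1+\gamma)^2R_0(K_n,v_l)+C_\gamma,$$

where $X$ is the data vector. Lemmas 3 and 4 now give an estimator $\hat\theta_{n,m}$ such that, for all $\theta\in K_n$ and $f\in\mathscr G_m$,

$$r(\hat\theta_{n,m},\theta,f)\le(1+1/m)^2R_0(K_n,v_{l(f)})+\Delta_{n,m}.$$

Here $\Delta_{n,m}=C'_m\log\{2nN(K_n,\eta_m)\}$, with $C_m'$ independent of $n$.

For each $m$ we have $\Delta_{n,m}=o(R_0(K_n,1))$. Choose $m_n\to\infty$ so slowly that $\Delta_{n,m_n}=o(R_0(K_n,1))$, and put $\hat\theta_n=\hat\theta_{n,m_n}$.

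Fix $f$ and a rational $v>1/\mathcal I(f)$. For large $n$ we have $f\in\mathscr G_{m_n}$ and $v_{l(f)}\le v$. By (4.1), the ratio of the maximum risk of $\hat\theta_n$ to $R_0(K_n,1/\mathcal I(f))$ has upper limit at most $v\mathcal I(f)$. Letting $v$ decrease to $1/\mathcal I(f)$ completes the proof. □

Golubev and Nussbaum [7] and Efromovich [5] obtained results of the form (4.4) and (4.5) for Sobolev ellipsoids. Stone [21] obtained adaptation to the error density for a single location parameter with symmetric errors.

REMARK 4. Let the $K_n$ come from a fixed, uniformly bounded, star-shaped class of functions and any sequence of designs.

If the class is totally bounded in the supremum norm, then $N(K_n,\eta)$ is bounded in $n$. So (4.2) holds as soon as $R_0(K_n,1)\to\infty$, that is, whenever the averaged minimax risk is of larger order than $1/n$. This covers Hölder balls of any positive exponent on $[0,1]^d$. It also covers the classes

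$$\Big\{g:\ |g|\le B,\ \int_0^1|g''|^p\le C\Big\},\qquad1\le p<\infty.$$

If moreover $\log N(K_n,\eta)\le A\eta^{-a}$ for $0<\eta\le\sigma$, then (4.6) with $\gamma=R_0(K_n,1)^{-1/(2+a)}$ shows that the relative error in (4.4) is $O(R_0(K_n,1)^{-1/(2+a)})$.

Continuity is not needed. If the class has finite fat-shattering dimension at every scale, then $\log N(K_n,\eta)=O(\log^2n)$ by Alon, Ben-David, Cesa-Bianchi and Haussler [1]. Theorems 3 and 4 then apply whenever $R_0(K_n,1)/\log^2n\to\infty$. An example is the class of monotone functions with $|g|\le B$ at $n$ distinct design points, for which $R_0(K_n,1)$ is of order $n^{1/3}$.

REMARK 5. In (4.2), $o$ cannot be replaced by $O$. Let $K_n=[-1,1]^n$ and $\sigma=1$. Then $\log N(K_n,\eta)=O(n)$, and $R_0(K_n,1)$ is of order $n$.

Under normal errors, $Y_i/2$ has risk $(1+\theta_i^2)/4\le1/2$. Truncation to $[-1,1]$ lowers this risk strictly at every $\theta_i$. By continuity, $R_0(K_n,1)\le cn$ for some $c<1/2$.

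On the other hand, let the $\theta_i$ be independent random signs. Given $\theta$, let the $Y_i$ be independent, with values $\pm\sqrt2$ and means $\theta_i$. The errors have variance one, and each posterior variance is $1/2$. Hence $R(K_n,1)\ge n/2$, and (4.4) fails.
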